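# PYRAMID CMQNET: MINIMAX QUANTILE NETWORKS ON THE WHOLE UNIT INTERVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monotone quantile networks estimate an entire conditional distribution without quantile crossing. However, the guarantee available for CMQNet covers only interior levels, contains a tail term that does not decrease with the sample size, and leaves the implied density uncontrolled. We show that the original estimator can be inconsistent under the hypotheses of that guarantee. We then construct a continuous and strictly monotone network, trained in stages with the pinball loss, whose oracle inequality holds at every level and has no tail term. Under the original assumptions, this one estimator is minimax up to logarithms for quantiles, for quantile spacings of every width, and for the quantile derivative. We also determine the minimax squared error over all of $(0,1)$. For smoothness $s$, dimension $p$, tail index $\xi<\alpha/2$ and $\mathrm{Beta}(\alpha,\alpha)$ weights on the levels, it is, up to logarithms,

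$$n^{-\min\left\{\frac{2s}{2s+p},\ \frac{s(\alpha-2\xi)}{s+p\max(-\xi,0)}\right\}}.$$

This rate is attained without knowing $\xi$.

## 1 INTRODUCTION

Quantile regression (Koenker & Bassett, 1978) describes the law of a response $Y$ given covariates $X\in[0,1]^p$ through its conditional quantile function $h^*(x,\tau)$. Several neural methods estimate many levels together while discouraging or excluding crossing (Padilla et al., 2022; Brando et al., 2022; Shen et al., 2024; 2025).

CMQNet (Anonymous, 2026) adds the integral of a positive derivative network to a median network, and minimizes the pinball loss at levels drawn from a law $\pi$. If $h^*$ is $s$-smooth near $\mathcal T=[\tau_0,1-\tau_0]$, Theorem 1 of that paper gives

$$E\int_{\mathcal T}\|\hat h(\cdot,\tau)-h^*(\cdot,\tau)\|^2\,\pi(d\tau)\ \lesssim\ \epsilon^2+\pi(\mathcal T^c)+\sqrt{\mathfrak C_n/n}. \tag{1}$$

Here $\|\cdot\|$ is the $L^2(P_X)$ norm, $\epsilon$ is an approximation error, and $\mathfrak C_n$ is the network complexity.

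This bound has three limitations. First, it does not tend to zero for the $\mathrm{Beta}(0.3,0.3)$ law used in practice, and its other terms balance at the slow rate $n^{-2(s-1)/(4s+p-3)}$. Second, it excludes the extreme levels that this law is meant to emphasize. Third, it says nothing about the derivative network, and hence nothing about the density. Table 1 compares the available guarantees.

Table 1: Guarantees for an $s$-smooth quantile function, omitting logarithms.

| Method | Loss | Levels | Bound |
|---|---|---|---|
| Local polynomials (Guerre & Sabbah, 2012) | squared quantile error | interior | $n^{-2s/(2s+p)}$ |
| NQ-Net (Shen et al., 2025) | excess pinball risk | $K$ levels | $K^2n^{-2s/(2s+p)}$ |
| Chai et al. (2026) | squared CDF error | all, light tails | $n^{-2s/(2s+p+1)}$ |
| CMQNet | squared quantile error | interior average | $n^{-2(s-1)/(4s+p-3)}+\pi(\mathcal T^c)$ |
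| This paper | squared quantile error | each interior level | $n^{-2s/(2s+p)}$ |
| This paper | squared quantile error | all, short to heavy tails | minimax rate (10) |

To remove these limitations, we propose *Pyramid CMQNet*. It fits the levels $2^{-j}$ outward from the median and then repeatedly bisects the gaps. In each bisection, an observation is assigned a level determined by its position relative to the two neighboring fitted curves. This cancels the noise that nearby quantiles share, even when the network class is nonconvex.

Our contributions are the following.

- We prove a fast oracle inequality, with no tail term, for the quantile function and its derivative at every level (Theorem 1). We show that the original estimator admits no such bound (Proposition 1).
- We determine the minimax rate for quantile spacings of every width on $\mathcal T$, and attain all of these rates with one estimator (Corollary 1 and Theorem 3).
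- We determine the global minimax rate on $(0,1)$ and attain it without knowledge of the tails. For $\xi\ge-1$, the implied density is also minimax in total variation (Theorem 4).

## 2 BACKGROUND

### 2.1 Quantile Regression

Write $F(\cdot\mid x)$ for the conditional distribution function, $h^*(x,\tau)=\inf\{y:F(y\mid x)\ge\tau\}$, and $g^*=\partial_\tau h^*$. The pinball loss is $\rho_\tau(e)=\max\{\tau e,(\tau-1)e\}$.

The optimal exponents for one central quantile and for a conditional density are classical (Stone, 1982; Chaudhuri, 1991; Efromovich, 2007). Guerre & Sabbah (2012) obtain optimal local polynomial rates on compact sets of levels, and estimate $g^*$ by a second smoothing step. Daouia et al. (2013) study kernel estimators at extreme levels.

For the whole quantile process, Schmidt-Hieber & Zamolodtchikov (2024) give minimax rates for a risk based on the pinball loss. Park et al. (2026) give Wasserstein rates for bounded responses and covariate smoothness at most one. Without covariates, tails are known to slow Wasserstein convergence (Bobkov & Ledoux, 2019). To our knowledge, the spacing rate in (8) and the global rate (10) have not been established for any estimator.

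### 2.2 Deep Learning Methods and Non-Crossing Constructions

Integrating a positive network to obtain monotonicity goes back at least to Wehenkel & Louppe (2019) and Brando et al. (2022). Chai et al. (2026) prove a fast oracle inequality for the distribution function of a neural generator. They pass to quantiles and densities with a loss in the exponent.

Our architecture borrows two ideas. Fitting quantiles successively under a non-crossing constraint appears in Liu & Wu (2009) and Schmidt & Zhu (2016). Placing each quantile between two parents is the quantile pyramid of Hjort & Walker (2009), which Rodrigues et al. (2019) use as a prior for regression. What we add is the training rule and its finite-sample analysis.

## 3 METHODOLOGY

### 3.1 Problem Formulation

We observe $n$ independent copies of $(X,Y)$. The law $P_X$ on $\mathcal X=[0,1]^p$ is arbitrary, and no moment of $Y$ is assumed.

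We describe the levels $\tau\le1/2$. The upper levels are treated by replacing $Y$ with $-Y$, keeping the same fitted median. Every assumption and result applies to both sides, each with its own scales.

Put $u_j=2^{-j}$ and $q_j=h^*(\cdot,u_j)$. For $j\ge2$, call $I_j=[u_j,2u_j]$ the $j$th *band*. Fix positive *scales* $\sigma_j$ with $\sigma_1=\sigma_2=1$, and set

$$R_j=\sigma_1+\dots+\sigma_j,\qquad H_j(x,t)=h^*(x,u_jt)/\sigma_j .$$

Fix $s>0$, $\beta\ge2$, $\kappa\ge2$, $\vartheta\in(0,1/2]$ and $J\in\{2,3,\dots,\infty\}$. The Hölder balls $\mathcal H$ are defined in Section 6.1.

**Assumption 1 (Regularity in the level).** We have $|q_1|\le\kappa$. For every $x$ and $2\le j\le J$, the derivative $\partial_tH_j(x,\cdot)$ belongs to $\mathcal H^{\beta-1}([1-\vartheta,2+\vartheta];\kappa)$ and is at least $1/\kappa$.

**Assumption 2 (Smoothness in the covariates).** For $2\le j\le J$ and $\tau\in I_j$, we have $h^*(\cdot,\tau)\in\mathcal H^s(\mathcal X;\kappa R_j)$.

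The assumptions behind (1) imply these with $\beta=s$, $\sigma_j\equiv1$ and finite $J$. For $J=\infty$, Assumption 1 is a conditional, higher-order form of the tail condition of Csörgő & Révész (1978).

**Anchors.** Let $\operatorname{clip}(y,W)$ be the point of the interval $W$ nearest to $y$. Given networks $f_j$, define $\hat h(\cdot,u_j)=\hat q_j=\operatorname{clip}(f_j,W_j)$, where

$$W_1=[-\kappa,\kappa],\qquad W_j(x)=\big[\hat q_{j-1}(x)-4\kappa\sigma_j,\ \hat q_{j-1}(x)-\sigma_j/\kappa\big]. \tag{2}$$

**Midpoints.** Band $j$ is bisected $L_j\ge\lceil\beta\rceil$ times. Step $\ell$ creates the *cells of depth* $\ell$, which have length $u_j2^{-\ell}$. Let $\tau$ be a node created at this step, and let $a(x)<b(x)$ be the fitted values at $\tau\mp u_j2^{-\ell}$. Given a network $f_\tau$, put

$$\hat h(\cdot,\tau)=\frac{a+b}2+\operatorname{clip}(f_\tau,[-w,w]),\qquad w=\lambda_\ell\frac{b-a}2,\qquad\lambda_\ell=\tanh(\kappa^22^{-\ell}). \tag{3}$$

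**Interpolation.** Write $\hat H_j(x,t)=\hat h(x,u_jt)/\sigma_j$. For each finest cell, choose $\lceil\beta\rceil$ consecutive nodes of the band that include both endpoints of the cell. Let $P$ be the polynomial in $t$ of degree at most $\lceil\beta\rceil-1$ that interpolates $\hat H_j(x,\cdot)$ at these nodes. On the cell, define $\partial_t\hat H_j$ as the constant multiple of $\operatorname{clip}(P',[1/\kappa,\kappa])$ that integrates to the fitted increment.

For all parameter values, the result has the CMQNet form

$$\hat h(x,\tau)=\hat q_1(x)+\int_{1/2}^{\tau}f_D(x,t)\,dt,\qquad f_D>0 .$$

At a node, $f_D$ means a one-sided value taken within the band under discussion.

### 3.2 Estimation

Let $D=\lceil\log_2n\rceil$, require $L_j\le D$, and form $2D$ disjoint folds of size $m=\lfloor n/(2D)\rfloor$. The network $f_j$ ranges over a class $\mathcal F_{j,0}$. Each midpoint network at step $\ell$ of band $j$ ranges over a class $\mathcal F_{j,\ell}$. All classes are compact in the supremum norm, and they equal $\{0\}$ for $j>D$.

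For $j=1,\dots,D$ in turn, $f_j$ minimizes $\sum_i\rho_{u_j}(Y_i-\hat q_j(X_i))$ on fold $j$. The midpoints of step $\ell=1,2,\dots$ are then trained on fold $D+\ell$ by the following rule.

### 3.3 Design of the Quantile Level Assignment

At a midpoint of band $j$ with fitted parents $a,b$, the network $f_\tau$ minimizes

$$\sum_i\mathbf 1\{X_i\in S_j\}\,\rho_{\tau_i}\big(Y_i-\hat h(X_i,\tau)\big),\qquad \tau_i=\frac{\mathbf 1\{Y_i\le a(X_i)\}+\mathbf 1\{Y_i\le b(X_i)\}}2. \tag{4}$$

Here $S_2=S_3=\mathcal X$, and $S_j=\{\hat q_{j-3}-\hat q_{j-2}\le3\kappa\sigma_{j-2}\}$ for $j\ge4$.

If the parents are exact, then $E[\tau_i\mid X_i]=\tau$. Observations outside $(a,b]$ have zero loss, so the variance shrinks with the cell. The set $S_j$ discards covariates at which an earlier anchor nearly reached the bottom of its window. At such covariates, a tail cell could be misplaced in the bulk of the distribution and dominate the loss.

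### 3.4 Theoretical Guarantees

All proofs are in Appendix A. Constants in $\lesssim$, $\asymp$, $c$ and $C$ depend only on $p,s,\beta,\kappa,\vartheta$, and on $\alpha$ and the constants in (9) where these occur. We take $n$ larger than such a constant. *With high probability* means with probability at least $1-Cn^{2-\log n}$, and $\operatorname{polylog}$ denotes a factor $C(\log n)^C$.

The *target* of $f_j$ is $q_j$. The target of $f_\tau$ is $h^*(\cdot,\tau)$ minus the average of $h^*$ at the two parent levels. Let $\epsilon_{j,\ell}$ be the largest supremum distance from a target of stage $(j,\ell)$ to $\mathcal F_{j,\ell}$. Let $\mathfrak c_{j,\ell}$ be $\log^2n$ plus the log-cardinality of a smallest supremum-norm net in $\mathcal F_{j,\ell}$ of radius $\sigma_j2^{-\ell}/n$. Define

$$z_{j,\ell}=\epsilon_{j,\ell}+\sigma_j\sqrt{\frac{2^{-\ell}\,\mathfrak c_{j,\ell}}{mu_j}},\qquad A_j=\sum_{k\le j}\min(\sigma_k,z_{k,0}),\qquad B_j=A_j+\sum_{\ell=1}^{L_j}z_{j,\ell}+\sigma_j2^{-\beta L_j}.$$

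**Theorem 1 (Oracle inequality at every level).** *Under Assumption 1, with high probability, for all $2\le j\le J$ and all $\tau\in I_j$,*

$$\|\hat h(\cdot,\tau)-h^*(\cdot,\tau)\|\lesssim B_j,$$

$$u_j\|f_D(\cdot,\tau)-g^*(\cdot,\tau)\|\lesssim L_jB_j+\sum_{\ell=1}^{L_j}2^\ell z_{j,\ell}+\sigma_j2^{-(\beta-1)L_j}.$$

Nothing is assumed or paid for at more extreme levels. After squaring, the stochastic terms are proportional to complexity over sample size, whereas (1) has the square root of that ratio.

To state rates, put

$$r=\frac s{2s+p},\qquad\gamma=\frac{\beta-1}{\beta-r},\qquad\omega_k(n)=\min\Big\{1,\ (R_k/\sigma_k)^{1-2r}(nu_k)^{-r}\Big\},$$

$$\tilde n=\frac n{\log^4n},\qquad\mathcal E_j=\sum_{k\le j}\sigma_k\omega_k(\tilde n),\qquad\nu_j=\min\{1,\mathcal E_j/\sigma_j\}.$$

**Theorem 2 (Quantiles, spacings and derivatives).** *Let Assumptions 1–2 hold, and use the sparse ReLU classes and depths of Section 6.4. With high probability, for all $2\le j\le J$ and $\tau,\tau'\in I_j$, with $\eta=|\tau'-\tau|/u_j$,*

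$$\|(\hat h-h^*)(\cdot,\tau)\|\lesssim\mathcal E_j, \tag{5}$$

$$\|(\hat h-h^*)(\cdot,\tau')-(\hat h-h^*)(\cdot,\tau)\|\lesssim\sigma_j\min\{\nu_j\eta^r,\ \nu_j^\gamma\eta\}, \tag{6}$$

$$u_j\|(f_D-g^*)(\cdot,\tau)\|\lesssim\sigma_j\nu_j^\gamma. \tag{7}$$

*The same bounds hold in root mean square over the sample.*

**Corollary 1 (The original setting).** *Let $s\ge2$. Suppose, as in Anonymous (2026), that $h^*$ is $s$-Hölder and $0<g_{\min}\le g^*\le g_{\max}$ on $\mathcal X\times[\tau_0/2,1-\tau_0/2]$. Take $\beta=s$, $\sigma_j\equiv1$ and $\kappa$ large enough. Then, uniformly over $\tau<\tau+\delta$ in $\mathcal T$,*

$$\begin{aligned}
E\|(\hat h-h^*)(\cdot,\tau)\|^2&\lesssim\tilde n^{-\frac{2s}{2s+p}},\qquad E\|(f_D-g^*)(\cdot,\tau)\|^2\lesssim\tilde n^{-\frac{2(s-1)}{2s+p-1}},\\
E\|(\hat h-h^*)(\cdot,\tau+\delta)-(\hat h-h^*)(\cdot,\tau)\|^2&\lesssim\min\Big\{(\delta/\tilde n)^{\frac{2s}{2s+p}},\ \delta^2\tilde n^{-\frac{2(s-1)}{2s+p-1}}\Big\},
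\end{aligned} \tag{8}$$

*with constants that also depend on $\tau_0$. In particular, for this estimator the left side of (1) is $O(\tilde n^{-2s/(2s+p)})$ for every $\pi$.*

Let $\mathcal P$ be the class of laws that satisfy Assumptions 1–2 with $J=\infty$. For the next two theorems, suppose that some quantile function $h_0(\tau)$, not depending on $x$, satisfies these assumptions with $\kappa/2$ in place of $\kappa$.

**Theorem 3 (Lower bounds).** *The minimax root mean square errors over $\mathcal P$ for the three targets in (5)–(7) are at least constant multiples of*

$$\sigma_j\omega_j(n),\qquad\sigma_j\min\{\omega_j(n)\eta^r,\ \omega_j(n)^\gamma\eta\},\qquad\sigma_j\omega_j(n)^\gamma .$$

*The three rates in (8) are also optimal, up to logarithms, over the class in Corollary 1, provided some uniform law satisfies its constraints strictly.*

We say that a side has *tail index* $\xi$ if, for some $\lambda\in\mathbb R$,

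$$\sigma_j\asymp2^{\xi j}j^\lambda. \tag{9}$$

In that case a suitable $h_0$ exists for all large $\kappa$: take $h_0'(\tau)=\tau^{-1-\xi}|\log\tau|^\lambda$ near zero, and similarly near one.

**Theorem 4 (Global minimax rates).** *Suppose that both sides satisfy (9). The following hold up to logarithmic factors.*

*(a) Let $\pi=\mathrm{Beta}(\alpha,\alpha)$, with $\xi<\alpha/2$ on both sides. Then $\inf_{\tilde h}\sup_{\mathcal P}E\int_0^1\|(\tilde h-h^*)(\cdot,\tau)\|^2\pi(d\tau)$ equals the larger, over the two sides, of*

$$n^{-\min\left\{\frac{2s}{2s+p},\ \frac{s(\alpha-2\xi)}{s+p\max(-\xi,0)}\right\}}. \tag{10}$$

*(b) If $\xi\ge-1$ on both sides, the minimax expected total variation error for the conditional law, averaged over $P_X$, is $n^{-r\gamma}$. For $\beta=s$ this is $n^{-(s-1)/(2s+p-1)}$.*

*(c) The estimator of Theorem 2 attains (a) for every admissible $\alpha$, and attains (b). So does a version with estimated scales, which uses only $s,\beta,\kappa$.*

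Finally, some change to the original estimator is needed.

**Proposition 1 (The tail term in (1) cannot be deleted).** *Consider the fixed-grid estimator of Anonymous (2026), with derivative network clipped to $[e^{-A},e^A]$ and baseline clipped at $B_0\ge e^A/2$. Suppose its class contains $h^\circ(\tau)=e^A(\tau-\frac12)$. Let $\pi$ be symmetric about $1/2$ with a positive density. For every $A>0$ and $\tau_0\in(0,1/2)$, there is a bounded law satisfying the hypotheses of (1) for which the left side of (1) has positive limit inferior whenever $\mathfrak C_n/n\to0$.*

## 4 EXAMPLES

Let $Y=\mu(X)+v(X)\varepsilon$, where $\varepsilon$ is independent of $X$, the functions $\mu,v$ are $s$-Hölder, and $\inf v>0$. Let $g_\varepsilon$ be the quantile density of the noise. Suppose $\{\tau(1-\tau)\}^k\partial_\tau^k\log g_\varepsilon$ is bounded for $1\le k\le\lceil\beta\rceil$. Then Assumptions 1–2 hold with $J=\infty$ and $\sigma_j\asymp u_jg_\varepsilon(u_j)$.

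- **Normal noise** has $\sigma_j\asymp j^{-1/2}$, so $\xi=0$. **Exponential noise** has $\xi=-1$ below and $\xi=0$ above. Over the corresponding classes $\mathcal P$, the $\mathrm{Beta}(0.3,0.3)$ risk has minimax rate $n^{-\min\{2s/(2s+p),\,0.3\}}$.
- **Log-normal noise** has $\sigma_j=2^{o(j)}$. The general bounds (16) give the same exponent up to $o(1)$.
- **Student noise** with $d>2$ degrees of freedom has $\xi=1/d$. For $\alpha=1$ the loss is the squared 2-Wasserstein distance, and the rate is $n^{-\min\{2s/(2s+p),\,1-2/d\}}$. The tails determine the exponent when $d<2+4s/p$.

## 5 CONCLUSION

Pyramid CMQNet replaces an interior bound that need not vanish by minimax rates on the whole unit interval, and its derivative network is optimal in the interior as well. Several limitations remain. As in the original analysis, we assume exact empirical minimization. We also take $s,\beta,\kappa$ as known and do not optimize logarithms. For $\xi<0$ the integrated rate is sharp, but our upper and lower bounds at individual extreme levels need not match. We report no experiments.

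## 6 APPENDIX A: THEORETICAL ANALYSIS

### 6.1 Setup and Notation

Write $s=k+\theta$ with $k$ an integer and $\theta\in(0,1]$. A function lies in $\mathcal H^s(\mathcal R;C)$ if the largest supremum norm of its derivatives of order at most $k$, plus the largest $\theta$-Hölder seminorm of those of order $k$, is at most $C$. Empirical minimizers exist by compactness and are chosen measurably.

When a band is fixed, we drop its index from $u_j,\sigma_j,H_j,\hat H_j,L_j$. We then write $e(t)=\hat H(\cdot,t)-H(\cdot,t)$ for $t\in[1,2]$, and use primes for $t$-derivatives.

We use two published results.

**Fact 1** (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). For each integer $N\ge2$ there is a compact class $\mathcal N(N)$ of ReLU networks with depth $O(\log N)$, width $O(N)$, and $O(N\log N)$ nonzero parameters in $[-1,1]$, with the following properties. It approximates every member of $\mathcal H^s(\mathcal X;1)$ uniformly within $CN^{-s/p}$. Its log-covering number at radius $\delta<1$ is at most $CN\log N\{\log^2N+\log(1/\delta)\}$.

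**Fact 2** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). Suppose that sample laws indexed by $\{0,1\}^d$ have Kullback–Leibler divergence at most $1/2$, in at least one direction, between each pair of neighbors. Then every estimator of the index has worst-case expected Hamming error at least $d/4$.

### 6.2 Structural Properties

**Lemma 1 (Deterministic bounds).** *For all networks, the increment of $\hat H_j$ over a cell of depth $\ell$ is $\asymp2^{-\ell}$. On $I_j$ we have $f_D\asymp\sigma_j/u_j$ and $|\hat h|\lesssim R_j$.*

*Proof.* By (2), the increment over the whole band lies in $[1/\kappa,4\kappa]$. Step $\ell$ multiplies an increment by a factor between $(1-\lambda_\ell)/2$ and $(1+\lambda_\ell)/2$. Since $\lambda_\ell<1$ and $\sum\lambda_\ell<\infty$, both products $\prod(1\pm\lambda_\ell)$ are finite and positive. On a finest cell, $\hat H_j'$ is within a factor $\kappa^2$ of its average. Summing the anchor gaps gives the last claim. □

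### 6.3 Basic Consequences of the Assumptions

**Lemma 2 (Distributional regularity).** *Let Assumption 1 hold, let $2\le j\le J$, and put $c_0=\vartheta/(2\kappa)$.*

*(i) We have $1/(2\kappa^2)\le\sigma_j/\sigma_{j-1}\le\kappa^2/2$.*

*(ii) On $[H(x,1)-c_0,H(x,2)+c_0]$, the function $\Phi(z)=F(\sigma z\mid x)/u$ is the inverse of $H(x,\cdot)$. Its derivative $\phi$ takes values in $[1/\kappa,\kappa]$ and is $\kappa^4$-Lipschitz.*

*(iii) At a node $t$ of step $\ell$, with $\eta=2^{-\ell}$, the normalized target $d^*=H(t)-\frac12\{H(t-\eta)+H(t+\eta)\}$ satisfies $|d^*|\le\frac12\lambda_\ell\{H(t+\eta)-H(t-\eta)\}$.*

*Proof.* (i) This is immediate for $j=2$. For $j\ge3$, computing $g^*(x,u_{j-1})$ from both adjacent bands gives $\sigma_j/\sigma_{j-1}=H_{j-1}'(x,1)/\{2H_j'(x,2)\}$.

(ii) The interval lies in the image of $[1-\vartheta/2,2+\vartheta/2]$. The quantile function is continuous and strictly increasing on a neighborhood of those levels, so $\Phi(H(t))=t$ there. Thus $\phi=1/(H'\circ\Phi)$. Both $H'$ and $\Phi$ are $\kappa$-Lipschitz, which gives the claim.

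(iii) The function $\log H'$ is $\kappa^2$-Lipschitz. Hence the increments of $H$ over $[t-\eta,t]$ and $[t,t+\eta]$ have ratio between $e^{-\kappa^2\eta}$ and $e^{\kappa^2\eta}$. Their difference is $2d^*$, and its modulus is at most $\tanh(\kappa^2\eta/2)$ times their sum. □

### 6.4 Approximation Theory

Abbreviate $\tilde\omega_j=\omega_j(\tilde n)$. If $\tilde\omega_j=1$, take $\mathcal F_{j,\ell}=\{0\}$. Otherwise take

$$\mathcal F_{j,\ell}=2\kappa R_j\,\mathcal N(N_{j,\ell}),\qquad N_{j,\ell}=\Big\lceil\big(2^\ell\tilde nu_jR_j^2/\sigma_j^2\big)^{1-2r}\Big\rceil .$$

In both cases, set $L_j=\lceil\beta\rceil+\lceil\log_2(1/\nu_j)/(\beta-r)\rceil$. Since $\nu_j\ge\tilde\omega_j\ge n^{-r}$ and $r/(\beta-r)<1/3$, we have $L_j\le D$ for large $n$.

**Lemma 3 (Network rates).** *Under Assumption 2, for $j\le J$ we have $\min(\sigma_j,z_{j,0})\lesssim\sigma_j\tilde\omega_j$, and hence $A_j\lesssim\mathcal E_j$. If $\tilde\omega_j<1$, then $z_{j,\ell}\lesssim\sigma_j\tilde\omega_j2^{-r\ell}$ at every stage $(j,\ell)$.*

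*Proof.* Only the case $\tilde\omega_j<1$ needs proof. Then $\tilde nu_j>1$ and $(R_j/\sigma_j)^{1-2r}<n^r$. It follows that $j\le D$, that $2\le N_{j,\ell}\le n^C$, and that the required covering radius in $\mathcal N(N_{j,\ell})$ is at least $n^{-C}$. Every target lies in $\mathcal H^s(\mathcal X;2\kappa R_j)$. Fact 1 and $m\asymp n/\log n$ therefore give

$$z_{j,\ell}\lesssim R_jN_{j,\ell}^{-s/p}+\sigma_j\sqrt{N_{j,\ell}/(2^\ell\tilde nu_j)}\lesssim\sigma_j\tilde\omega_j2^{-r\ell}.\qquad\square$$

### 6.5 Estimation

We begin with the standard fast-rate argument under a Bernstein condition. Write $P$ for expectation and $P_m$ for the mean over a fold.

**Lemma 4 (One empirical minimization).** *Suppose $|Z_f|\le M$ and $PZ_f^2\le M(PZ_f+v)$ for all $f$, where $v\ge0$. Suppose the family $\{Z_f\}$ contains a supremum-norm net of radius $M/m$ with at most $\exp(\mathfrak c-\log^2n)$ elements. Let $\hat f$ minimize $P_mZ_f$, and fix $f^\circ$. With probability at least $1-2e^{-\log^2n}$,*

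$$PZ_{\hat f}\le3PZ_{f^\circ}+2v+11M\mathfrak c/m .$$

*Proof.* Put $\theta=1/(2M)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log Pe^{\pm\theta Z_f}\le\pm\theta PZ_f+\tfrac\theta2(PZ_f+v).$$

Apply Markov's inequality to the lower tail at each net point and to the upper tail at $f^\circ$. With the stated probability, for all $f$,

$$P_mZ_f\ge\tfrac12PZ_f-\tfrac v2-\tfrac{2M\mathfrak c}m-\tfrac{3M}{2m},\qquad P_mZ_{f^\circ}\le\tfrac32PZ_{f^\circ}+\tfrac v2+\tfrac{2M\mathfrak c}m .$$

Combine these with $P_mZ_{\hat f}\le P_mZ_{f^\circ}$. □

We apply Lemma 4 at most once per fitted network, conditionally on the earlier folds. There are $O(n^2)$ fitted networks, so all applications succeed with high probability. Lemmas 5 and 6 are stated on this event, under Assumption 1.

**Lemma 5 (Anchors).** *(i) For $j\le J$, we have $\|\hat q_j-q_j\|\lesssim A_j$.*

*(ii) There is $c_1>0$ such that, if $2\le j\le J+1$ and $\mu:=A_{j-1}/\sigma_{j-1}\le c_1$, then for every Borel set $U$,*

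$$P_X(S_j^c)\lesssim\mu^2,\qquad\int_{U\cap S_j}F(\hat q_{j-1}(x)\mid x)\,dP_X\lesssim u_j\{P_X(U)+\mu^2\}.$$

*Proof.* (i) Fix $k\le J$, and let $\bar q=\operatorname{clip}(q_k,W_k)$. For $y\in W_k(x)$, define

$$G(x,y)=\int_{\bar q(x)}^y\{F(t\mid x)-u_k\}\,dt .$$

Along the path from $\bar q$ to $y$, the point $t$ moves away from $q_k$. So $G$ is the integral of $|F-u_k|$ over that segment, and $|t-q_k|\ge|t-\bar q|$ on it. By Lemma 2(ii),

$$|F(t\mid x)-u_k|\asymp u_k|t-q_k|/\sigma_k\qquad\text{for }|t-q_k|\le c_0\sigma_k. \tag{11}$$

Since $F$ is monotone and $W_k$ has length at most $4\kappa\sigma_k$, it follows that

$$G(x,y)\gtrsim u_k(y-\bar q)^2/\sigma_k. \tag{12}$$

Put $y_f=\operatorname{clip}(f,W_k)$ and

$$Z_f=\rho_{u_k}(Y-y_f)-\rho_{u_k}(Y-\bar q)=\int_{\bar q}^{y_f}(\mathbf 1\{Y\le t\}-u_k)\,dt .$$

Then $E[Z_f\mid x]=G(x,y_f)$. The squared integrand has conditional mean at most $u_k+|F(t\mid x)-u_k|$. By Cauchy–Schwarz and (12),

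$$E[Z_f^2\mid x]\le u_k(y_f-\bar q)^2+|y_f-\bar q|\,G(x,y_f)\lesssim\sigma_kG(x,y_f).$$

Thus Lemma 4 applies with $M=C\sigma_k$ and $v=0$.

Suppose first that $z_{k,0}\le c_0\sigma_k$, which forces $k\le D$. Let $f^\circ$ be a best uniform approximation to $q_k$. The segment between $\bar q$ and $y_{f^\circ}$ is either a point or is contained in the segment between $q_k$ and $f^\circ$. Hence (11) gives $PZ_{f^\circ}\lesssim u_k\epsilon_{k,0}^2/\sigma_k$, and Lemma 4 gives

$$\int G(x,\hat q_k(x))\,dP_X\lesssim u_kz_{k,0}^2/\sigma_k. \tag{13}$$

By (12), $\|\hat q_k-\bar q\|\lesssim z_{k,0}$. If instead $z_{k,0}>c_0\sigma_k$, use $|\hat q_k-\bar q|\le4\kappa\sigma_k$. In both cases $\|\hat q_k-\bar q\|\lesssim\min(\sigma_k,z_{k,0})$.

For $k=1$ we have $\bar q=q_1$. For $k\ge2$, the true gap $q_{k-1}-q_k$ lies in $[\sigma_k/\kappa,\kappa\sigma_k]$, so $q_k+\hat q_{k-1}-q_{k-1}\in W_k$. Therefore $|\bar q-q_k|\le|\hat q_{k-1}-q_{k-1}|$, and

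$$\|\hat q_k-q_k\|\le\|\hat q_{k-1}-q_{k-1}\|+C\min(\sigma_k,z_{k,0}).$$

Summing over $k$ proves (i).

(ii) The cases $j=2,3$ are immediate. Let $j\ge4$ and $k=j-2$. Outside $S_j$, the absolute errors of $\hat q_{k-1}$ and $\hat q_k$ sum to more than $2\kappa\sigma_k$. Chebyshev's inequality, part (i) and Lemma 2(i) give the first bound.

For small $c_1$ we have $z_{k,0}\le A_{j-1}\le c_0\sigma_k$, so (13) holds. Let $x\in S_j$ and $y_0=\hat q_k-\sigma_{k+1}/\kappa$. Then $\hat q_{j-1}\le y_0$. Also $y_0\in W_k$, because $\sigma_{k+1}/\kappa\le\kappa\sigma_k/2$. If $F(y_0\mid x)>2u_k$, then $y_0>q_k$, hence $y_0\ge\bar q$, and

$$G(x,\hat q_k)\ge\int_{y_0}^{\hat q_k}\{F(t\mid x)-u_k\}\,dt\ge\frac{\sigma_{k+1}}{2\kappa}F(y_0\mid x).$$

So on $S_j$ we always have $F(\hat q_{j-1}\mid x)\le2u_k+2\kappa G(x,\hat q_k)/\sigma_{k+1}$. Integrate over $U\cap S_j$ and use (13). □

The next lemma is the main step. The parents' errors enter the error of a second difference only after multiplication by the cell width.

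**Lemma 6 (Midpoints).** *Fix $2\le j\le J$ and put $\mu=A_j/\sigma_j$. For a node $t$ of step $\ell$, let $\eta=2^{-\ell}$, $e_\pm=e(t\pm\eta)$ and $T_t=e(t)-\frac12(e_-+e_+)$. Then*

$$\|T_t\|\lesssim z_{j,\ell}/\sigma_j+\eta\,(\mu+\|e_-\|+\|e_+\|).$$

*Proof.* Divide $Y$, the networks, $a$, $b$ and $w$ by $\sigma$, keeping the same symbols. Let $d_f=\operatorname{clip}(f,[-w,w])$, so that $T_t=d_{\hat f}-d^*$. Lemmas 1 and 2(iii) give $b-a\asymp\eta$ and $|d_f|+|d^*|\lesssim\eta^2$. The claim is therefore immediate if $\mu$ exceeds a small constant. Otherwise $j\le D$ and Lemma 5(ii) applies.

*The good set.* Let $\mathcal G=S_j\cap\{|e(1)|\le c_0,\ |e(2)|\le c_0\}$. Lemma 5 and Chebyshev's inequality give

$$P_X(\mathcal G^c)\lesssim\mu^2,\qquad P(X\in S_j\setminus\mathcal G,\ a<Y\le b)\lesssim u\mu^2. \tag{14}$$

The second bound uses $b\le\hat q_{j-1}/\sigma$.

*The comparator.* Let $f^\circ$ be a best uniform approximation to $d^*$, and put $d^\circ=d_{f^\circ}$. By Lemma 2(iii), $(|d^*|-w)_+\le\frac12\lambda_\ell(|e_-|+|e_+|)$. Hence

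$$|d^\circ-d^*|\lesssim\epsilon_{j,\ell}/\sigma+\eta(|e_-|+|e_+|). \tag{15}$$

For $x\in\mathcal G$, Lemma 2(ii) holds on $[a,b]$. The conditional median of $Y$ within $(a,b]$ is then

$$y_{a,b}=\Phi^{-1}\big(\tfrac12\Phi(a)+\tfrac12\Phi(b)\big).$$

Put $\Delta(a,b)=y_{a,b}-\frac12(a+b)$. At the true parents, $\Delta=d^*$. Moreover

$$|\partial_a\Delta|=\Big|\frac{\phi(a)}{2\phi(y_{a,b})}-\frac12\Big|\lesssim b-a,$$

and the same bound holds for $\partial_b\Delta$. On the segment joining the true and fitted pairs of parents, both coordinates stay in the interval of Lemma 2(ii), and $0<b-a\lesssim\eta$. Thus $|\Delta-d^*|\lesssim\eta(|e_-|+|e_+|)$ at the fitted parents. So on $\mathcal G$, the right side of (15) also bounds $|d^\circ-\Delta|$.

*The empirical minimization.* The loss (4), centered at $f^\circ$, is

$$Z_f=\tfrac12\mathbf 1\{X\in S_j,\ a<Y\le b\}\Big(\big|Y-\tfrac{a+b}2-d_f\big|-\big|Y-\tfrac{a+b}2-d^\circ\big|\Big).$$

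For $x\in\mathcal G$, the conditional risk as a function of $d$ is minimized at $\Delta$ and has second derivative $u\phi\in[u/\kappa,u\kappa]$. Therefore

$$E[Z_f\mid x]\ge\frac u{2\kappa}(d_f-\Delta)^2-\frac{u\kappa}2(d^\circ-\Delta)^2\ge\frac u{4\kappa}(d_f-d^\circ)^2-u\kappa(d^\circ-\Delta)^2 .$$

The interval $(a,b]$ has conditional probability $\lesssim u\eta$, so $E[Z_f^2\mid x]\lesssim u\eta(d_f-d^\circ)^2$. By (14), the complement of $\mathcal G$ contributes at most $Cu\eta^2\mu^2$ to $P|Z_f|$ and at most $Cu\eta^4\mu^2$ to $PZ_f^2$. Define

$$Q_f=\int_{\mathcal G}(d_f-d^\circ)^2dP_X,\qquad V=\int_{\mathcal G}(d^\circ-\Delta)^2dP_X+\eta^2\mu^2 .$$

We have shown that $PZ_f\ge uQ_f/(4\kappa)-CuV$ and $PZ_f^2\lesssim u\eta(Q_f+V)$. Lemma 4 therefore applies with $M=C'\eta$ and $v=C'uV$ for a large constant $C'$. Since $Z_{f^\circ}=0$, it yields

$$Q_{\hat f}\lesssim V+\eta\,\mathfrak c_{j,\ell}/(mu).$$

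Finally, $\|T_t\|\le Q_{\hat f}^{1/2}+\|d^\circ-d^*\|+C\eta^2P_X(\mathcal G^c)^{1/2}$. Insert (14), (15) and the bound on $|d^\circ-\Delta|$. □

**Proof of Theorem 1.** Fix a band. Let $E_\ell$ be the largest $\|e(t)\|$ over the nodes present after step $\ell$. Lemma 5 gives $E_0\lesssim A_j/\sigma$, and Lemma 6 gives

$$E_\ell\le(1+C2^{-\ell})E_{\ell-1}+C(z_{j,\ell}+2^{-\ell}A_j)/\sigma .$$

Since $\prod(1+C2^{-\ell})<\infty$, we obtain $E_L\lesssim B_j/\sigma$.

For a cell $I=[t,t']\subset[1,2]$, let $\varsigma_I=\{e(t')-e(t)\}/(t'-t)$ be its slope error. Bisecting at a node $t_0$ in step $\ell$ changes the slope error by $\pm2^\ell T_{t_0}$. Hence every cell of depth $\ell$ satisfies

$$\sigma\|\varsigma_I\|\lesssim(\ell+1)B_j+\sum_{k=1}^\ell2^kz_{j,k}. \tag{$*$}$$

Let $I$ be a finest cell, of length $\zeta=2^{-L}$. Its polynomial $P$ is the sum of the interpolants of $H$ and of $e$. By Taylor's theorem, the derivative of the first is within $C\zeta^{\beta-1}$ of $H'$. The derivative of the second is a bounded linear combination of the slope errors $\varsigma_{I'}$ of the cells between the chosen nodes. Thus

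$$\sup_I|P'-H'|\lesssim\Omega:=\zeta^{\beta-1}+\sum_{I'}|\varsigma_{I'}| .$$

Clipping preserves this bound because $H'\in[1/\kappa,\kappa]$. The average of the clipped function is therefore within $C\Omega$ of the fitted slope, so rescaling changes the function by at most $C\kappa^2\Omega$. Hence $\sup_I|e'|\lesssim\Omega$, and $(*)$ proves the derivative bound.

Integrating from a node adds at most $\zeta$ times the derivative bound to the quantile error. This is $\lesssim B_j$, which proves the quantile bound. □

**Proof of Theorem 2.** If $\nu_j=1$, then (5)–(7) follow from Lemmas 1, 3 and 5(i).

Otherwise write $\nu=\nu_j$, so that $\tilde\omega_j\le\nu<1$ and $\zeta=2^{-L}\asymp\nu^{1/(\beta-r)}$. Lemma 3 gives $B_j\lesssim\sigma\nu$, which proves (5). Theorem 1 also gives

$$\|e'(t)\|\lesssim L\nu+\nu\zeta^{r-1}+\zeta^{\beta-1}\lesssim\nu\zeta^{r-1}\asymp\nu^\gamma .$$

This is (7). Integrating it gives the second bound in (6), and also the first when $\eta\le\zeta$.

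Now let $\eta>\zeta$. By $(*)$, the increment of $e$ over a cell of depth $\ell$ has norm $\lesssim\nu2^{-r\ell}$. An interval of length $\eta$ splits into at most two partial finest cells and at most two cells of each depth $\ell$ with $2^{-\ell}\le\eta$. Summing gives $C\nu\eta^r$, which proves (6).

Finally, $\mathcal E_j\ge R_jn^{-r}$ and $\nu_j\ge n^{-r}$. By Lemma 1, (5)–(7) therefore hold deterministically after multiplying their right sides by $n^r$. The exceptional event is thus negligible in mean square. □

**Proof of Corollary 1.** Take $J=\lceil\log_2(1/\tau_0)\rceil$ and $\vartheta=1-\tau_0/(2u_J)\in(0,1/2]$. The bands up to $J$ cover $\mathcal T$, and their enlargements lie in $[\tau_0/2,1-\tau_0/2]$. So Assumptions 1–2 hold for large $\kappa$.

On these finitely many bands, $\mathcal E_j\asymp\nu_j\asymp\tilde n^{-r}$, and $r\gamma=(s-1)/(2s+p-1)$. Apply Theorem 2, splitting $[\tau,\tau+\delta]$ at band boundaries. □

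### 6.6 Lower Bounds

**Proof of Theorem 3.** Let $X$ be uniform. Fix $j$ and $t_0\in[1,2]$, write $\omega=\omega_j(n)$, and let $\zeta\in[\omega^{1/(\beta-r)},1]$. For a small constant $c_*$, put

$$\delta=c_*\omega\zeta^r,\qquad N=\big\lceil\{R_j/(\sigma_j\omega\zeta^r)\}^{1/s}\big\rceil .$$

Split $\mathcal X$ into $N^p$ cubes. Let $\chi_i$ be a rescaled copy, supported inside cube $i$, of a fixed nonzero smooth bump with values in $[0,1]$. Let $\psi$ be smooth and compactly supported in $(-1/2,3/2)$, with $\psi(t)=1+t$ on $[0,1]$. For $b\in\{0,1\}^{N^p}$, define

$$h_b(x,\tau)=h_0(\tau)+\sigma_j\delta\sum_ib_i\chi_i(x)\,\psi\Big(\frac{\tau/u_j-t_0}\zeta\Big).$$

*Membership.* The perturbation is supported in $\tau\in(u_j/2,7u_j/2)$. This meets a bounded number of enlarged bands, whose scales and radii are comparable to $\sigma_j$ and $R_j$ by Lemma 2(i). The normalized level derivative of the perturbation has $\mathcal H^{\beta-1}$ norm $\lesssim\delta\zeta^{-\beta}\le c_*$. Its $\mathcal H^s$ norm in $x$ is $\lesssim\sigma_j\delta N^s\lesssim c_*R_j$. So each $h_b$ defines a law in $\mathcal P$ when $c_*$ is small.

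*Information.* Changing $b_i$ from $0$ to $1$ alters the conditional law only for $x$ in cube $i$, and only on a response interval of probability at most $2u_j\zeta$. At a point $y=h_b(x,\tau)=h_0(\tilde\tau)$ of that interval, $|\tilde\tau-\tau|\lesssim u_j\delta$. The density ratio there is

$$h_0'(\tilde\tau)/\partial_\tau h_b(x,\tau)=1+O(\delta/\zeta).$$

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use $2+p/s=1/r$. The divergence between neighboring sample laws is at most

$$CnN^{-p}u_j\delta^2/\zeta\le Cc_*^2\,nu_j(\sigma_j/R_j)^{p/s}\omega^{1/r}\le Cc_*^2\le\tfrac12 .$$

*Separation.* By Fact 2, estimating a function of the form $\text{const}+\Lambda\sum_ib_i\chi_i$ incurs root mean square error $\gtrsim\Lambda$. Take $t_0=\tau/u_j$, and assume $\tau<\tau'$ for the spacing.

- For the quantile, take $\zeta=1$. Then $\Lambda=\sigma_j\delta$.
- For the spacing, take $\zeta=\max\{\eta,\omega^{1/(\beta-r)}\}$. Then $\Lambda=\sigma_j\delta\eta/\zeta$.
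- For $u_jg^*$, take $\zeta=\omega^{1/(\beta-r)}$. Then $\Lambda=\sigma_j\delta/\zeta$.

These are the three stated bounds.

For the last claim, let $h_0$ be the uniform quantile function, with $\beta=s$ and $j$ bounded. The joint $\mathcal H^s$ norm of the perturbation is $\lesssim\delta\max(N,1/\zeta)^s\lesssim c_*$, so the family lies in the class of Corollary 1. The spacing argument needs only $\eta\le1$, so it also covers pairs in adjacent bands. If $\eta>1$, use $\zeta=1/2$, so that the perturbation vanishes at $\tau'$ and has size $\asymp n^{-r}$ at $\tau$. □

### 6.7 Global Rates and Unknown Tails

**Proof of Theorem 4(a).** We have $\pi(I_j)\asymp u_j^\alpha$. By Cauchy–Schwarz, $\mathcal E_j^2\lesssim\sum_{k\le j}2^{\alpha(j-k)/2}\sigma_k^2\tilde\omega_k^2$. Multiplying by $u_j^\alpha$ and summing over $j$ bounds the risk of $\hat h$.

For the lower bound, use the family of Section 6.6 with $t_0=\zeta=1$. There $\psi\ge1$ on the whole band, so Fact 2 applies in $L^2(P_X\otimes\pi)$. For arbitrary scales we obtain

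$$\sup_{k\ge2}u_k^\alpha\sigma_k^2\omega_k(n)^2\ \lesssim\ \text{minimax risk}\ \lesssim\ \sum_{k\ge1}u_k^\alpha\sigma_k^2\omega_k(\tilde n)^2, \tag{16}$$

where the supremum and the sum run over both sides.

Assume (9), and put $\xi_-=\max(-\xi,0)$. For $k\le D$, up to logarithms, $R_k/\sigma_k$ equals $2^{k\xi_-}$ and the $k$th term equals

$$2^{-k(\alpha-2\xi)}\min\big\{1,\ 2^{2k\{r+(1-2r)\xi_-\}}n^{-2r}\big\}.$$

The minimum reaches one at $2^k=n^{s/(s+p\xi_-)}$. The displayed sequence is geometric before that point and decreases afterwards. Its maximum is therefore at the start or at that point, and these two values give (10). The terms with $k>D$ sum to at most $\operatorname{polylog}\cdot n^{-(\alpha-2\xi)}$, which is no larger. □

**Proof of Theorem 4(b).** Let $f(\cdot\mid x)$ be the true conditional density. The change of variables $y=\hat h(x,\tau)$ shows that the total variation error at $x$ is

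$$\int_0^1\big\{1-f(\hat h(x,\tau)\mid x)f_D(x,\tau)\big\}_+\,d\tau .$$

The integrand is at most one. Where $|e(t)|\le c_0$, it equals $\{\phi(H)H'-\phi(\hat H)\hat H'\}_+\lesssim|e|+|e'|$. Elsewhere it is at most $|e|/c_0$. Theorem 2 thus bounds the risk by $C\sum_ju_j\nu_j^\gamma$.

Let $j\le D$. Under (9), $\nu_j\le\operatorname{polylog}\cdot n^{-r}2^{j\theta}$ with $\theta=\max\{\xi_-,\ r+(1-2r)\xi_-\}\le1$. Since $\gamma<1$, these bands contribute $\operatorname{polylog}\cdot n^{-r\gamma}$. The bands with $j>D$ contribute $O(1/n)$.

For the lower bound, take $j=2$ and $\zeta=\omega^{1/(\beta-r)}$ in Section 6.6. Use $\asymp1/\zeta$ disjointly supported translates of the level bump inside $t\in[1,2]$, with one bit for each pair of a cube and a translate. The membership and information bounds are unchanged.

Each bit alters the joint law on its own fixed set, and these sets are disjoint. It moves the conditional distribution function by $\gtrsim\delta\chi_i(x)$ at some response value, so it alters the joint law by $\gtrsim\delta N^{-p}$ in total variation. Fact 2 gives risk $\gtrsim\delta/\zeta\asymp n^{-r\gamma}$. □

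**Proof of Theorem 4(c).** The first claim was proved above. For the second, put $\kappa'=2\kappa^2$ and $K=8\kappa^4$.

*Construction.* Split half of the sample into $2D$ folds, whose size we again call $m\asymp n/\log n$. Start from $\hat\sigma_1=\hat\sigma_2=1$. Fit pilot anchors as in Sections 3.2 and 6.4, using $\kappa'$ and the scales estimated so far. Let $\hat\nu_j$ be $\nu_j$ computed from these scales. Stop at the first index $\hat J\ge2$ with $\hat\nu_{\hat J}>1/\log n$.

Before fitting anchor $j\ge3$, compute on a fresh fold

$$V_i=\mathbf 1\{X_i\in S_j\}\{\hat q_{j-1}(X_i)-Y_i\}.$$

Let $\hat\sigma_j$ be the $\lceil mu_j\rceil$th largest $V_i$, clipped to $[\hat\sigma_{j-1}/K,K\hat\sigma_{j-1}]$. This step is reached only if $\tilde nu_{j-1}>1$. Hence $mu_j\gtrsim\log^3n$ and $\hat J\le D$.

For $j>\hat J$, set $\hat\sigma_j=\hat\sigma_{j-1}/K$. Run the estimator of Theorem 2 on the other half of the sample, with $\kappa'$ and these scales.

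*The estimated scales are accurate.* We show by induction that, with high probability,

$$1/(2\kappa)\le\hat\sigma_j/\sigma_j\le2\kappa\qquad(j\le\hat J). \tag{17}$$

If (17) holds up to $j-1$, then Assumptions 1–2 hold up to band $j-1$ with $\hat\sigma$ and $\kappa'$. The proof of Lemma 5 conditions on earlier folds at each step, so it applies to the pilot anchors. Lemma 3 and the stopping rule give $\mu\lesssim1/\log n$ in Lemma 5(ii).

Let $U=\{|\hat q_{j-1}-q_{j-1}|>\sigma_j/(4\kappa)\}$. Then $P_X(U\cup S_j^c)\lesssim\log^{-2}n$, and

$$P\{X\in U\cap S_j,\ Y\le\hat q_{j-1}(X)\}\lesssim u_j\log^{-2}n .$$

Outside $U$,

$$\hat q_{j-1}-\frac{\sigma_j}{2\kappa}\ge q_j+\frac{\sigma_j}{4\kappa},\qquad\hat q_{j-1}-2\kappa\sigma_j\le q_j-\frac{\sigma_j}{4\kappa}.$$

By (11) and the monotonicity of $F$, for large $n$,

$$P\{V\ge\sigma_j/(2\kappa)\}\ge(1+c)u_j,\qquad P\{V\ge2\kappa\sigma_j\}\le(1-c)u_j .$$

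The binomial Chernoff bound puts the order statistic in the range (17), except with probability $2e^{-c\log^3n}$. By Lemma 2(i), the clipping is then inactive. This completes the induction.

*Risk.* Conditionally on the first half of the sample, Theorem 2 gives (5)–(7) for $j\le\hat J$. For $j>\hat J$ we have $\hat\sigma_j\le2\kappa\sigma_j$. We claim that

$$\sum_{\hat J<k\le j}\sigma_k\le\operatorname{polylog}\cdot\,\mathcal E_j. \tag{18}$$

By (17) and the stopping rule, $\nu_{\hat J}\gtrsim1/\log n$. If $\xi<0$, the sum is $\lesssim\sigma_{\hat J}\lesssim\mathcal E_{\hat J}\log n$. If $\xi\ge0$, then $\nu_{\hat J}\le\operatorname{polylog}\cdot(nu_{\hat J})^{-r}$, so $nu_{\hat J}\le\operatorname{polylog}$. Then $\tilde\omega_k\ge1/\operatorname{polylog}$ for all $k>\hat J$. This proves (18) in both cases.

By Lemma 1, the quantile error in band $j$ is at most the error at anchor $\hat J$ plus a constant times the sum in (18). Also, (18) gives $\nu_j\ge1/\operatorname{polylog}$, while $u_j|f_D-g^*|\lesssim\sigma_j$. So (5)–(7) hold in every band with an additional polylogarithmic factor, and the proofs of (a) and (b) apply.

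On the exceptional event, $|\hat h|\lesssim K^D\le n^C$, while $\int\|h^*(\cdot,\tau)\|^2\pi(d\tau)\lesssim1$ in case (a). That event therefore contributes negligibly to both risks. □

### 6.8 Inconsistency of the Original Estimator

**Proof of Proposition 1.** Put $\theta=\tau_0/4$ and $g=e^A-\Delta$, with $\Delta>0$ small enough that $g>1$. Let $Y$ be independent of $X$. Give it mass $\theta$ at each of $\pm e^A$, and quantile function $h^*(\tau)=g(\tau-\frac12)$ on $(\theta,1-\theta)$. This law satisfies the hypotheses of (1), including the clipping conditions $A>|\log g|$ and $B_0>g/2$.

Let $\mathcal R_\tau(y)=E\rho_\tau(Y-y)$, and let $\mathcal L_\pi(h)=E\int\mathcal R_\tau(h(X,\tau))\,\pi(d\tau)$. For $h$ in the class and $\tau\ge1/2$, define

$$\Gamma(x,\tau)=e^A(2\tau-1)-\{h(x,\tau)-h(x,1-\tau)\}.$$

All slopes of $h$ are at most $e^A$, so $\Gamma$ is nondecreasing in $\tau$.

For $\tau\in(\theta,1-\theta)$, the density bound $1/g\le1$ gives

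$$\mathcal R_\tau(h)-\mathcal R_\tau(h^\circ)\ge\mathcal R_\tau(h^*)-\mathcal R_\tau(h^\circ)\ge-\Delta^2/8 .$$

For $\tau>1-\theta$, the convex function $\mathcal R_\tau$ has derivative $1-\theta-\tau$ at $h^\circ(\tau)$. The function $\mathcal R_{1-\tau}$ has the opposite derivative at $h^\circ(1-\tau)$. So the excess risks of $h$ over $h^\circ$ at the levels $\tau$ and $1-\tau$ sum to at least $(\tau-1+\theta)\Gamma(x,\tau)$.

Put $c_\pi=\int_{1-\theta}^1(\tau-1+\theta)\,\pi(d\tau)>0$. For every $t\in[1/2,1-\tau_0]$,

$$\mathcal L_\pi(h)-\mathcal L_\pi(h^\circ)\ge c_\pi E\,\Gamma(X,t)-\Delta^2/8,$$

$$\Gamma(x,t)\ge\Delta(2t-1)-|h-h^*|(x,t)-|h-h^*|(x,1-t).$$

Theorem 4 of Anonymous (2026) states that the empirical minimizer satisfies $E\mathcal L_\pi(\hat h)\le\mathcal L_\pi(h^\circ)+C\sqrt{\mathfrak C_n/n}$. Apply the two inequalities to $\hat h$ and integrate over $t$ against $\pi$. This gives

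$$\liminf_nE\int_{\mathcal T}|\hat h-h^*|(X,\tau)\,\pi(d\tau)\ge\Delta\int_{1/2}^{1-\tau_0}(2t-1)\,\pi(dt)-\frac{\Delta^2}{8c_\pi}.$$

The right side is positive for small $\Delta$. The Cauchy–Schwarz inequality gives the claim for the squared error. □
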